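# On hard instances of the maximum clique problem for branch and bound with coloring bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound algorithms that prune by coloring need exponentially large search trees on the join of many 5-cycles. We show that, for a suitable choice of pivots, joins of this kind occur in every exponentially hard instance. If every pivot rule needs $2^{\varepsilon n}$ nodes on a large $n$-vertex graph when the bound is the chromatic number, then the graph contains an induced join of $\Omega_\varepsilon(n/\lg n)$ odd holes and odd antiholes. This order is best possible. If the largest such join has $\nu$ factors, then an algorithm with polynomial time per node, bounding by the Lovász number, visits $2^{O(n^{5/6}(\nu+1)^{1/6}\lg^{7/6}n)}$ nodes. For classes defined by finitely many forbidden induced subgraphs we prove a dichotomy: with either of these bounds and the best pivots, the worst case tree size is $n^{O(\lg n)}$ or exponential, and a finite test decides which. For greedy coloring in a worst case vertex order, the same two alternatives cover all hereditary classes.

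*Keywords:* Maximum clique, Branch and bound, Perfect graphs, Hereditary classes

## 1. Introduction

Exact solvers for the maximum clique problem usually branch on a vertex and discard a subproblem when a coloring shows that it has no large clique. They are often much faster than worst case theory suggests. Züge and Carmo [21] explain this for random graphs of constant density, which have only $n^{O(\lg n)}$ cliques on average. Their argument does not use the bounding procedure, so it says nothing about graphs with exponentially many cliques, where pruning has to do the work.

On the negative side, Lavnikevich [16] showed that coloring bounds lead to $\Omega(2^{n/5})$ nodes on the join of $n/5$ cycles of length five. As noted in [21], a simple preprocessing step disposes of these instances. One may therefore suspect that they have little to do with what makes other graphs hard.

We prove that the construction has a converse, once the 5-cycle is replaced by arbitrary odd holes and odd antiholes. Let $\nu(G)$ be the largest number of factors in an induced join of such graphs in $G$. Let $\beta(G)$ be the size of the smallest search tree for $G$ when the bound is the chromatic number. Then every graph on $n\ge2$ vertices satisfies

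$$\nu(G)\ \le\ \max_{K\subseteq V(G)}\lg\beta(G[K])\ =\ O\big(n^{5/6}(\nu(G)+1)^{1/6}\lg^{7/6}n\big).\tag{1}$$

Moreover, for fixed $\varepsilon>0$ and large $n$, the inequality $\beta(G)\ge2^{\varepsilon n}$ forces $\nu(G)=\Omega(n/\lg n)$. No randomness or sparsity is assumed. Our upper bounds use pivot rules designed for the purpose, and we make no such claim for the pivot rules of published solvers.

Section 2 reviews earlier work and lists the results that we use.

Section 3 treats hereditary classes. It gives the dichotomy between quasi-polynomial and exponential trees, first for greedy coloring in any hereditary class, and then for the chromatic number and the Lovász number in classes with finitely many forbidden induced subgraphs.

Section 4 proves (1), which is our main result, and examines how far it can be improved. Its main ingredient is that a graph of maximum degree $d$ and diameter $R$ which has an odd hole has one of length $O(d^3R)$.

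### 1.1. Definitions and notation

We write $\lg$ for the base 2 logarithm. For a graph $G$, the symbols $\overline G$, $G[K]$, $\Gamma_G(v)$, $\omega(G)$ and $\chi(G)$ denote its complement, the subgraph induced by $K$, the neighborhood of $v$, the clique number and the chromatic number. The input graph has $n\ge2$ vertices. The *length* of a path or cycle is its number of edges, and $P_t$ is the path on $t$ vertices.

An *odd hole* is an induced cycle of odd length at least five. An *odd antihole* is the complement of one. A graph is *perfect* if $\chi=\omega$ in all its induced subgraphs. A class of graphs is *hereditary* if it is closed under induced subgraphs. A graph is *$\mathcal F$-free* if it has no induced subgraph isomorphic to a member of $\mathcal F$.

Two disjoint vertex sets are *complete* to each other if all edges between them are present, and *anticomplete* if none is. The *join* of disjoint graphs, called its *factors*, is obtained by making them pairwise complete. Both $\omega$ and $\chi$ are additive under joins. The join of $k$ copies of $Z$ is denoted $J_k(Z)$.

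For a family $\mathcal O$ of nonempty graphs, $\nu_{\mathcal O}(G)$ is the largest $k$ such that $G$ has an induced join of $k$ members of $\mathcal O$, repetitions allowed. We write $\nu(G)$ when $\mathcal O$ consists of all odd holes and odd antiholes, and $\nu_4(G)$ when $\mathcal O=\{P_4\}$.

The *greedy coloring* for a vertex order gives each vertex in turn the least color absent from its colored neighbors. Finally, $\vartheta(G)$ denotes the Lovász number of $\overline G$.

## 2. Hard and easy instances of the maximum clique problem

Most lower bounds for branching algorithms concern a particular family or distribution. Chvátal [12] obtained exponential bounds for independent sets in sparse random graphs. Pittel [19] and Banderier et al. [5] analyzed the quasi-polynomial behavior at constant density. Atserias et al. [2] proved $n^{\Omega(k)}$ bounds for regular resolution on random instances of $k$-clique and applied them to coloring-based algorithms. The joins in [16] are the starting point here, and Lemma 2 is a direct extension of that example. We know of no earlier converse that applies to all graphs.

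There are also positive results that exclude a join or, in the complement, a disjoint union. Balas and Yu [4] showed that there are polynomially many maximal cliques when a fixed join of nonadjacent pairs is excluded. Gartland and Lokshtanov [13] gave a quasi-polynomial reduction from independent sets in $F$-free graphs to the same problem for the components of $F$. Lemma 3 is a short argument in that spirit.

The closest predecessor of Section 4 is the algorithm of Bonnet et al. [6]. It finds a maximum independent set in time $2^{\tilde O(n^{2/3})}$ when the graph has no two anticomplete odd cycles. We follow its outline: branch on vertices of large degree, remove the neighborhoods of short obstructions, and cut the long ones. Their target class is bipartite graphs, where breadth-first search finds a short odd cycle if the diameter is small. For perfect graphs this fails, since the cycle found may be a harmless triangle. Lemma 7 supplies the replacement. Its treatment of vertices with widely spread neighbors on a shortest odd hole is related to that of major vertices in [9,11].

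Subexponential algorithms for 3-SAT have recently been announced (see the account in [1]). They have no bearing on our lower bounds, which concern search trees and use no complexity assumption.

### 2.1. Results that we use

- **(F1)** A graph is perfect if and only if it has no odd hole and no odd antihole [10].
- **(F2)** A shortest odd hole, if there is one, can be found in polynomial time [11].
- **(F3)** We have $\omega\le\vartheta\le\chi$, and $\vartheta(Z)>\omega(Z)$ for every odd hole or odd antihole $Z$ [17]. The function $\vartheta$ is additive under joins [15]. A rational number in $[\vartheta(G),\vartheta(G)+1)$ can be computed in polynomial time [14].
- **(F4)** Greedy coloring of a $P_4$-free graph uses $\omega$ colors in every vertex order [8].

We call the integer part of the number computed in (F3) the *Lovász bound*. It is at least $\lfloor\vartheta\rfloor$ and equals $\omega$ on perfect graphs.

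## 3. A worst case analysis of branch and bound in hereditary classes

We work in the framework of [7,21].

```
MaxClique(G, Q, K, C)
1  if K = ∅ then
2      if |Q| > |C| then C ← Q
3  else if |Q| + upper-bound(G, K) > |C| then
4      v ← f(G, Q, K)                          // the pivot, v ∈ K
5      C ← MaxClique(G, Q ∪ {v}, K ∩ Γ_G(v), C)
6      C ← MaxClique(G, Q, K − {v}, C)
7  return C
```

A BB algorithm $\mathcal A$ consists of a pivot rule $f$ and an integer bound that is at least $\omega(G[K])$. The first call has $Q=C=\emptyset$ and $K=V(G)$. The calls form the search tree $T_{\mathcal A}(G)$, whose nodes are labeled $(Q,K)$. Lines 5 and 6 give the left and right children.

A bound is a *coloring bound* if it is always at least $\chi(G[K])$. It is *exact* on a class if it equals $\omega(G[K])$ whenever $G[K]$ is in that class.

The path from the root to $(Q,K)$ turns left exactly when the pivot belongs to $Q$. A pivot rule can therefore replay this path, and we may let it remember what it computed at earlier nodes of the path.

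**Lemma 1.** *Let $\mathcal A$ be a BB algorithm.*

*(a) At most $(n+1)\sum_{i\le a}\binom ni$ nodes of $T_{\mathcal A}(G)$ have $|Q|\le a$.*

*(b) If the bound is exact on a class $\mathcal P$, and $N$ nodes have $G[K]\notin\mathcal P$, then $|T_{\mathcal A}(G)|\le2N+2n^2+1$.*

**Proof.** The nodes with a given $Q$ lie on one path from the root, and the tree has depth at most $n$. This proves (a).

An internal node with $G[K]\in\mathcal P$ satisfies $|Q|+\omega(G[K])>|C|$, so $C$ grows at some leaf below it. There are at most $n$ such leaves, each with at most $n$ proper ancestors. Hence there are at most $N+n^2$ internal nodes, and each has two children. □

**Lemma 2.** *Let $G$ be a join of $k$ factors, each an odd hole, an odd antihole or a $P_4$. Let $j\ge1$. Suppose that the bound of $\mathcal A$ exceeds $\omega(G[K])$ whenever $K$ contains at least $j$ whole factors. Then $|T_{\mathcal A}(G)|\ge2^{k-j+1}$.*

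**Proof.** Call a node *optimal* if $|Q|+\omega(G[K])=\omega(G)$, and call a factor *intact* if it lies in $K$. An optimal node with at least $j$ intact factors passes the test in line 3.

At least one child of such a node is optimal. Every intact factor that does not contain the pivot stays intact in both children. If the pivot lies in an intact factor, then both children are optimal, because that factor has a maximum clique containing the pivot and another avoiding it.

By induction on $|K|$, the subtree of an optimal node with $i$ intact factors has at least $2^{i-j+1}$ leaves. Apply this to the root. □

**Corollary 1.** *Every graph $G$ has an induced subgraph on which every BB algorithm with a coloring bound visits at least $2^{\nu(G)}$ nodes.*

**Proof.** Take a join that attains $\nu(G)$. Each factor has $\chi=\omega+1$, so Lemma 2 applies with $j=1$. □

**Lemma 3.** *Let $\mathcal O$ be a fixed family of nonempty graphs with at most $h$ vertices each. There is a polynomial time pivot rule which, with any bound exact on $\mathcal O$-free graphs, gives*
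$$\lg|T_{\mathcal A}(G)|=O\big(h^2(\nu_{\mathcal O}(G)+1)\lg^2n\big).$$

**Proof.** Let $k=\nu_{\mathcal O}(G)$. By Lemma 1(b) we may assume $k\ge1$. Call a vertex set a *copy* if it induces a member of $\mathcal O$. The rule picks a vertex $v\in K$ that minimizes the number of copies in $K\cap\Gamma_G(v)$.

Suppose $K$ contains a copy. Let $U$ be the union of a maximal family of pairwise complete copies in $K$, so that $|U|\le hk$. By maximality, every copy in $K$ fails to lie in $\Gamma_G(u)$ for some $u\in U$. Thus a left turn multiplies the number of copies by at most $1-1/(hk)$. A right turn does not increase it.

The root has at most $n^h$ copies. A node that still contains one therefore has $|Q|\le h^2k\ln n$. The result follows from Lemma 1. □

### 3.1. Greedy coloring

For greedy coloring, the two lemmas match up to a factor $O(\lg^2n)$ in the exponent on every graph.

**Theorem 1.** *There is a polynomial time pivot rule which, with greedy coloring in any order as the bound, visits $2^{O((\nu_4(G)+1)\lg^2n)}$ nodes on every graph $G$. Conversely, $G$ has an induced subgraph and an order of its vertices such that, with greedy coloring in that order as the bound, every pivot rule visits at least $2^{\nu_4(G)}$ nodes.*

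**Proof.** The first statement follows from Lemma 3 and (F4).

For the second, take an induced $J_k(P_4)$ with $k=\nu_4(G)$. Order each factor $abcd$ as $a,d,b,c$, so that greedy coloring uses three colors on it. In a join no color is shared between factors, and each factor is partitioned as it would be on its own. Hence Lemma 2 applies with $j=1$. □

**Corollary 2.** *If a hereditary class omits $J_k(P_4)$ for some $k$, then greedy coloring with a suitable polynomial time pivot rule gives trees of size $n^{O(\lg n)}$ throughout the class. Otherwise, for every $n$ divisible by four, the class has an $n$-vertex graph and a coloring order for which every pivot rule visits at least $2^{n/4}$ nodes.*

### 3.2. The chromatic number and the Lovász number

There are infinitely many minimal imperfect graphs, so Lemma 3 does not apply to them directly. A finite list of forbidden subgraphs, however, cannot distinguish a long hole from a long path.

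**Theorem 2.** *Let $\mathcal F$ be a family of nonempty graphs with at most $t$ vertices each, and let $s$ be the least odd integer with $s\ge\max\{5,t+1\}$.*

*(a) Suppose $J_t(Z)$ is $\mathcal F$-free for some odd hole or odd antihole $Z$ with at most $s$ vertices. Then, for infinitely many $n$, there is an $\mathcal F$-free graph on $n$ vertices on which every BB algorithm whose bound is at least $\lfloor\vartheta(G[K])\rfloor$ visits $\Omega(2^{n/s})$ nodes.*

*(b) Otherwise there is a polynomial time pivot rule which, with any bound exact on perfect graphs, visits $n^{O(\lg n)}$ nodes on every $\mathcal F$-free graph.*

*The implied constants depend only on $t$.*

**Proof.** (a) A set of at most $t$ vertices meets at most $t$ factors, so $J_k(Z)$ is $\mathcal F$-free for every $k$. By (F3), Lemma 2 applies with $j=\lceil1/(\vartheta(Z)-\omega(Z))\rceil$.

(b) Let $\mathcal O$ consist of $P_{s-1}$, its complement, and the odd holes and odd antiholes with fewer than $s$ vertices. Every odd hole or odd antihole contains a member of $\mathcal O$. By (F1), $\mathcal O$-free graphs are perfect.

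We claim that $J_t(Z)$ contains a member of $\mathcal F$ for each $Z\in\mathcal O$. For the holes and antiholes this is the hypothesis. The hypothesis also gives a member of $\mathcal F$ in the join of $t$ cycles of length $s$. Since $s>t$, it misses a vertex of each cycle, so it lies in $J_t(P_{s-1})$. The antihole on $s$ vertices handles $\overline{P_{s-1}}$ in the same way.

It follows that $\nu_{\mathcal O}(G)\le(t-1)|\mathcal O|$ for every $\mathcal F$-free graph $G$. Now apply Lemma 3. □

Both parts apply to the chromatic number and to the Lovász bound. With the latter, part (b) also gives running time $n^{O(\lg n)}$. For one forbidden graph the test is particularly simple.

**Corollary 3.** *The $F$-free graphs fall under Theorem 2(b) if and only if $F$ is an induced subgraph of $J_k(P_4)$ for some $k$.*

**Proof.** Every odd hole and odd antihole contains $P_4$, which gives one direction. In case (b), the graph $F$ lies in a join of 5-cycles. It also lies in a join of $s$-cycles, where we take $t=|V(F)|$. If $F$ contained a 5-cycle as an induced subgraph, then $s\ge7$. That 5-cycle has connected complement, so it would lie inside a single $s$-cycle, which is impossible. Hence $F$ misses a vertex of each factor in the join of 5-cycles. □

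## 4. An inverse theorem for arbitrary graphs

In an arbitrary graph the minimal imperfect subgraphs may be long and exponentially numerous, and the count in Lemma 3 breaks down. We instead branch until the complement has small degree and then find a small set of vertices whose removal leaves a perfect graph.

### 4.1. Short odd holes in graphs of small diameter

Throughout this subsection, $H$ is a connected graph of diameter $R$ and maximum degree at most $d$, where $d\ge2$. We let $C$ be a shortest odd hole of $H$ and $\ell$ its length. Note that $R\ge2$. Our goal is $\ell\le700d^3R$, so we assume $\ell\ge7$.

An *arc* is a subpath of $C$. We write $|A|$ for the length of an arc or cycle $A$. Distance along $C$ is called *$C$-distance*. A vertex outside $C$ with a neighbor on $C$ is *narrow* if all its neighbors on $C$ lie in an arc of length at most two. Otherwise it is *wide*.

**Lemma 4.** *There are at most $5d^2$ wide vertices.*

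**Proof.** A *sector* of a wide vertex $v$ is an arc between two cyclically consecutive neighbors of $v$. Its length is at most $\ell-3$. A sector of length at least two forms, together with $v$, an induced cycle shorter than $C$. So every such sector has even length.

Suppose $u$ and $v$ are nonadjacent wide vertices, and every neighbor of $u$ on $C$ is at $C$-distance at least three from every neighbor of $v$ on $C$. Mark all these neighbors. A *gap* is an arc between consecutive marked vertices, one adjacent to $u$ and the other to $v$. Let $A_1,\dots,A_{2j}$ be the gaps in cyclic order. Let $B_i$ be the arc between $A_i$ and $A_{i+1}$, possibly of length zero.

Each arc $A_iB_iA_{i+1}$ is a sector of $u$ or of $v$, and so has even length. Summing over $i$ shows that $\sum|B_i|$ is even. Hence $\sum|A_i|$ is odd. The number of odd gaps is therefore odd, and so is the number of even gaps.

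Choose one odd gap and one even gap. If $j\ge2$, one parity occurs at least three times, so we can choose two that are not consecutive. The two arcs separating them then each contain a gap. If $j=1$, each separating arc contains all the neighbors on $C$ of a wide vertex. In both cases the separating arcs have length at least three. The chosen gaps, with $u$ and $v$, thus induce an odd hole of length at most $\ell-6+4$, a contradiction.

Now fix a wide vertex $u$. Every other wide vertex is adjacent to $u$, or to one of the at most $5d$ vertices of $C$ within $C$-distance two of a neighbor of $u$. So there are at most $1+d+5d(d-2)\le5d^2$ wide vertices. □

The *foot* of a narrow vertex is the shortest arc containing its neighbors on $C$. The *parity* of the vertex is the parity of the length of its foot. For narrow vertices $x$ and $y$, let $\delta(x,y)$ be the $C$-distance between their feet.

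A *link* is an induced path with two distinct narrow ends whose interior vertices have no neighbor on $C$. A link with $p$ vertices and ends $x,y$ is a *shortcut* if $\delta(x,y)>p+1$.

**Lemma 5.** *(a) The ends of a shortcut have different parities. If the shortcut has $p$ vertices, both arcs between the feet of its ends have length congruent to $p+1$ modulo two.*

*(b) There are no two disjoint, anticomplete shortcuts $S$ and $S'$, with $p$ and $p'$ vertices and with ends $x,y$ and $x',y'$, such that the four feet are pairwise at $C$-distance at least two and*
$$\min\{\delta(x',x),\delta(x',y)\}>p+p'+2.$$

**Proof.** (a) The cycle $C$ consists of the two feet and two arcs $A_1,A_2$ between them, each of length greater than $p+1$. The shortcut and $A_i$ induce a cycle of length $|A_i|+p+1<\ell$, which must be even. Thus $|A_1|+|A_2|$ is even, and the lengths of the feet have an odd sum.

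(b) Suppose such shortcuts exist. The cycle $C$ consists of the four feet and four arcs between them. By (a), the feet have even total length, so the four arcs have odd total length. Opposite arcs are anticomplete, because all four have length at least two. Each of $x,y,x',y'$ has exactly one neighbor in the union of two opposite arcs.

First suppose that the feet of $x$ and $y$ are consecutive in the cyclic order. Let $A$ be the arc between them, let $A'$ be the arc between the feet of $x'$ and $y'$, and let $B,B'$ be the other two arcs. Then $S,B,S',B'$ induce a cycle of length
$$|B|+|B'|+(p+1)+(p'+1).$$
By (a), this has the parity of $|B|+|B'|+|A|+|A'|$, so it is odd. It is less than $\ell$ because $S$ and $S'$ are shortcuts. This is a contradiction.

Otherwise the cyclic order is $x,x',y,y'$. Each pair of opposite arcs then induces a cycle together with $S$ and $S'$. The lengths of these two cycles have an odd sum, so one of them is an odd hole. Its length is that of its two arcs plus $p+p'+2$. It omits one of the two arcs next to the foot of $x'$, and both of these are longer than $p+p'+2$. Hence it is shorter than $C$, again a contradiction. □

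Call a shortcut *small* if it has at most $2R$ vertices.

**Lemma 6.** *Let $x_1,\dots,x_M$ be ends of small shortcuts, with $\delta(x_i,x_j)>8R+6$ whenever $i\ne j$. Then $M\le24d^2$.*

**Proof.** Suppose not. After renumbering, $x_1,\dots,x_m$ have the same parity for some $m>12d^2$. Let $S_i$ be a small shortcut with ends $x_i$ and $y_i$.

The paths $S_i-y_i$ are pairwise disjoint and anticomplete. Otherwise the union of two of them contains a link from $x_i$ to $x_j$ with fewer than $4R$ vertices. That link is a shortcut whose ends have the same parity, contrary to Lemma 5(a). In particular, any vertex has neighbors in at most $d$ of these paths, and so it equals $y_j$ for at most $d$ indices $j$.

For $j\ne i$, say that $i$ *blocks* $j$ if one of the following holds.

1. The vertex $y_i$ has a neighbor in $S_j-y_j$.
2. We have $\delta(y_i,x_j)\le4R+2$.
3. The vertices $y_i,y_j$ are adjacent, or $\delta(y_i,y_j)\le1$. This includes $y_i=y_j$.

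Fix $i$. The first condition holds for at most $d$ indices $j$. The second holds for at most one, since feet have length at most two and the $x_j$ are more than $8R+6$ apart.

For the third, extend the foot of $y_i$ by one vertex at each end. The resulting arc has between three and five vertices, so any foot that meets it has an end in it. There are thus at most $d+5(d-2)$ possibilities for $y_j$, and at most $d(6d-10)$ for $j$. Altogether $i$ blocks fewer than $6d^2$ indices.

Since $m-1\ge12d^2$, there are two indices $i,j$ neither of which blocks the other. Then $S_i$ and $S_j$ are disjoint and anticomplete, and their four feet are pairwise at $C$-distance at least two. Also $\delta(x_j,x_i)$ and $\delta(x_j,y_i)$ both exceed $4R+2$. This contradicts Lemma 5(b). □

**Lemma 7.** *If a connected graph of diameter $R$ and maximum degree at most $d$ has an odd hole, then it has one of length at most $700d^3R$.*

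**Proof.** Take a maximal family $x_1,\dots,x_M$ as in Lemma 6. Call a vertex of $C$ *exceptional* if it is within $C$-distance $18R+6$ of the foot of some $x_i$. There are at most $24d^2(36R+15)\le1056d^2R$ exceptional vertices.

*Claim.* Suppose $c,c'\in V(C)$ are joined by a path of length at most $2R$ with no wide vertex, and $c$ is not exceptional. Then their $C$-distance is at most $10R$.

We may take the path to be induced. List in order its vertices that are on $C$ or are narrow, as $c=w_0,w_1,\dots,w_q=c'$. Regard a vertex of $C$ as its own foot. Let $r_i$ be the length of the subpath from $w_i$ to $w_{i+1}$.

If $w_i$ or $w_{i+1}$ is on $C$, then $r_i=1$ and their feet are at $C$-distance at most one. Otherwise the subpath is a link with $r_i+1\le2R$ vertices. Unless it is a shortcut, the two feet are at $C$-distance at most $r_i+2$. So each subpath that is not a shortcut increases the greatest $C$-distance from $c$ to the current foot by at most $r_i+4\le5r_i$.

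If no subpath is a shortcut, the claim follows. Otherwise the first shortcut starts at a vertex $w_i$ whose whole foot is within $C$-distance $10R$ of $c$. By maximality, $\delta(w_i,x_j)\le8R+6$ for some $j$. Then $c$ is exceptional, which was excluded. This proves the claim.

Let $z$ be a wide vertex if there is one, and any vertex otherwise. From each $c\in V(C)$ follow a shortest path to $z$, stopping just before the first wide vertex if one occurs. Call the last vertex reached the *root* of $c$. By Lemma 4 there are at most $5d^3$ roots.

Two vertices with the same root are joined by a path of length at most $2R$ with no wide vertex. By the claim, each root serves at most $20R+1$ vertices that are not exceptional. Therefore
$$\ell\le1056d^2R+5d^3(20R+1)\le700d^3R.\qquad\square$$

### 4.2. A pivot rule for all graphs

**Lemma 8.** *Let $K\subseteq V(G)$, and suppose $\overline{G[K]}$ has maximum degree at most $d$, where $2\le d\le n$. In polynomial time we can find $X\subseteq K$ such that $G[K-X]$ is perfect and*
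$$|X|\le n/d+1400\,\nu(G)\,d^5\lg n.$$

**Proof.** Start with $H=\overline{G[K]}$ and $X=\emptyset$, and put $L=1400d^4\lg n$.

While $H$ has an odd hole or odd antihole $Z$ with at most $L$ vertices, move $Z$ and all its neighbors from $H$ to $X$. We find $Z$ by applying (F2) to $H$ and to $\overline H$. The chosen sets are pairwise complete in $G$, so there are at most $\nu(G)$ steps. Each step moves at most $dL$ vertices. An antihole in $H$ has at most $d+3$ vertices, so no odd antihole remains.

Next we use ball growing [3]. Choose a vertex of $H$, and let $B_r$ be the ball of radius $r$ around it. Take the least $r$ with $|B_{r+1}|\le(1+1/d)|B_r|$. Since $(1+1/d)^d\ge2$, we have $r\le d\lg n$. Add $B_{r+1}-B_r$ to $X$, delete $B_{r+1}$ from $H$, and repeat until $H$ is empty. This adds at most $n/d$ vertices to $X$.

The balls $B_r$ obtained in this way are the components of $\overline{G[K-X]}$. Each has diameter at most $2d\lg n$ and has no odd hole of length at most $L$. By Lemma 7 it has no odd hole at all. Hence $G[K-X]$ is perfect by (F1). □

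Our pivot rule has two phases along each path from the root.

1. At a node $(Q,K)$, let $\Delta$ be the maximum degree of $\overline{G[K]}$. For each integer $d'$ with $\max\{2,\Delta\}\le d'\le n$, compute the set $X_{d'}$ of Lemma 8. If $|X_{d'}|\le2n/d'$ for some $d'$, take the largest such $d'$, fix $X=X_{d'}$, and enter the second phase at this node. Otherwise choose as pivot a vertex of degree $\Delta$ in $\overline{G[K]}$.
2. Choose the pivot in $K\cap X$ if this set is nonempty, and arbitrarily otherwise.

The rule runs in polynomial time and does not need to know $\nu(G)$.

**Theorem 3.** *Let $\mathcal A$ use this pivot rule and any bound exact on perfect graphs. If an integer $d$ satisfies $2\le d\le n$ and $1400\,\nu(G)\,d^6\lg n\le n$, then*
$$|T_{\mathcal A}(G)|\le2(n+1)(4ed)^{n/d}+2n^2+1.$$

**Proof.** By Lemma 8, the value $d'=d$ passes the test of the first phase whenever $\Delta\le d$. This has two consequences.

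First, the chosen $d'$ is always at least $d$, so $|X|\le2n/d$.

Second, every pivot of the first phase has more than $d$ nonneighbors in $K$, and a left turn removes them. Thus every node reached by pivots of the first phase alone has $|Q|\le n/d$. By Lemma 1(a), there are at most $(n+1)(ed)^{n/d}$ such nodes.

In the subtree of a node where the second phase starts, fewer than $2^{|X|}\le4^{n/d}$ nodes have $K\cap X\ne\emptyset$. At its other nodes $G[K]$ is perfect. So at most $(n+1)(4ed)^{n/d}$ nodes have imperfect $G[K]$, and Lemma 1(b) finishes the proof. □

**Corollary 4.** *Let $\mathcal A$ be as in Theorem 3.*

*(a) Every graph satisfies $\lg|T_{\mathcal A}(G)|=O\big(n^{5/6}(\nu(G)+1)^{1/6}\lg^{7/6}n\big)$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, the inequality $|T_{\mathcal A}(G)|\ge2^{\varepsilon n}$ implies $\nu(G)\ge cn/\lg n$.*

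*Both statements also hold with $\beta(G)$ in place of $|T_{\mathcal A}(G)|$.*

**Proof.** For (a), take $d=\big\lfloor\big(n/(1400(\nu(G)+1)\lg n)\big)^{1/6}\big\rfloor$. If $d<2$, the trivial bound $2^{n+1}$ suffices.

For (b), fix $d\ge2$ with $\lg(4ed)/d\le\varepsilon/2$, and put $c=1/(1400d^6)$.

The last statement follows by using the chromatic number as the bound. □

Corollaries 1 and 4(a) prove (1). With the Lovász bound each node takes polynomial time, so (a) also bounds the running time of a polynomial space algorithm. The same bound holds with $\nu(G)$ replaced by the largest value of $\chi-\omega$ over induced subgraphs, since this value is at least $\nu(G)$.

We also obtain a characterization that needs no finiteness assumption.

**Corollary 5.** *For a hereditary class, the following are equivalent.*

*(i) There is $\gamma\in(0,1)$ such that $\beta(G)=2^{O(n^\gamma)}$ throughout the class.*

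*(ii) There is $\gamma\in(0,1)$ such that $\nu(G)=O(n^\gamma)$ throughout the class.*

**Proof.** Corollary 1 shows that (i) implies (ii). Corollary 4(a) gives the converse. □

### 4.3. Limits of the results

**The order $n/\lg n$ is best possible.** The nonbipartite graphs $X^{17,q}$ of [18] form an infinite family of 18-regular graphs with girth $\Omega(\lg n)$ and independence number at most $(2\sqrt{17}/18)n<0.46n$. Let $G$ be the complement of a large one.

Every odd hole or odd antihole of $G$ contains a cycle of $\overline G$, so $\nu(G)=O(n/\lg n)$. On the other hand, $\chi(G[K])\ge|K|/2$, and each branching removes at most 19 vertices. With a coloring bound, no node of depth at most $n/240$ is pruned. Hence $\beta(G)\ge2^{n/240}$.

**Theorem 2 needs a finite family.** Consider the induced subgraphs of joins of $k$ cycles of length $2k+1$, over all $k\ge2$. The only odd holes or odd antiholes in such a join are its factors, so $\nu(G)\le\sqrt n$ in this class. By Lemma 2 and Corollary 4(a), the worst case value of $\beta$ is at least $2^{\Omega(\sqrt n)}$ for infinitely many $n$, and is at most $2^{n^{11/12+o(1)}}$.

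**A power of $n$ is needed in (1).** The next example plays the role that Escher walls play for odd cycles [20].

**Theorem 4.** *For every $m\ge3$ there is a graph $G$ on $m(2m+1)$ vertices with $\nu(G)=1$ and $\beta(G)\ge2^{m/2}$.*

**Proof.** Take the join of the cycles $Z_i=z_{i,0}z_{i,1}\cdots z_{i,2m}$ for $1\le i\le m$. For every $i\ne j$, delete the edge $z_{i,2j-1}z_{j,2i-1}$. Call the deleted edges *special* and their ends *ports*.

In $\overline G$, the special edges form a matching and lie in no triangle, and the ports of each $Z_i$ form a clique. An induced cycle of $\overline G$ that uses a special edge must therefore alternate between special and other edges, so it is even. An antihole of $\overline G$ on at least seven vertices has every edge in a triangle, so it uses no special edge. Thus the $Z_i$ are the only odd holes or odd antiholes of $G$. No two of them are complete, and $\nu(G)=1$.

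We descend the search tree while maintaining a clique $M$ of size $2m=\omega(G)$ with $Q\subseteq M\subseteq Q\cup K$. We also maintain a set of *free* indices $i$, for each of which $Z_i\subseteq K$ and $Z_i$ is complete to $M-Z_i$. At the root, $M$ consists of all $z_{i,0}$ and $z_{i,2m}$, and all indices are free.

If $i$ is free, the set $(M-Q)\cup Z_i$ needs $|M-Q|+1$ colors, so the node is not pruned. If the pivot $v$ lies in no free cycle, go left when $v\in M$ and right otherwise. All free indices remain free.

If $v$ lies in a free cycle $Z_i$, we can go to either child. Replace $M\cap Z_i$ by an edge of $Z_i$ that contains $v$ for the left child, or avoids $v$ for the right child. This edge contains at most one port, so we lose $i$ and at most one other free index. Hence the tree has at least $2^{m/2}$ leaves. □

## 5. Conclusion

With the chromatic number as the bound and the best choice of pivots, every large exponentially hard graph contains an induced join of $\Omega(n/\lg n)$ odd holes and odd antiholes. Such joins also decide which hereditary classes admit trees of size $2^{O(n^\gamma)}$ with $\gamma<1$, and which finitely defined classes admit quasi-polynomial trees. Testing whether the input itself is a join does not remove the difficulty: the first example of Section 4.3 has connected complement, and its joins occur only as induced subgraphs.

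Our lower bounds do not cover bounding procedures that can fall below $\lfloor\vartheta\rfloor$, as MaxSAT reasoning may. Nor do we settle the goal stated in [21] of average tree size $O(n^{c\lg n})$ with $c<1/4$ on $\mathcal G_{n,1/2}$.

Two further questions remain. The best exponent of $n$ in (1) for graphs with bounded $\nu$ lies between $1/2$ and $5/6$, and we do not know its value. We also do not know whether $n^{O(\lg n)}$ in Theorem 2(b) can be replaced by a polynomial.
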